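# On the conditional independence statements that can be added to saturated ones without losing completeness of the semigraphoid axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gyssens, Niepert, and Van Gucht proved that the semigraphoid axioms are complete for deriving arbitrary conditional independence (CI) statements from saturated ones. We ask which further premises may be admitted, for discrete probability distributions and for database relations. Let $\mathcal D$ be a set of nontrivial CI statements. If its members have the form $I(a,b|C)$, with $a$ and $b$ single variables, and satisfy a pairwise condition called coherence, then the axioms remain complete when $\mathcal D$ is added to any set of saturated statements. A derivation, or a counterexample with at most four tuples, can then be found in polynomial time. If the universe has at least nine variables that do not occur in $\mathcal D$, these conditions are also necessary. We further prove a dichotomy for premises drawn freely from a fixed finite $\mathcal D$ and the saturated statements. Either the semigraphoid axioms are complete in every finite universe, or no sound system with a bounded number of antecedents per rule and no auxiliary variables is.

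*Keywords:* conditional independence statement, saturated statement, embedded multivalued dependency, semigraphoid axioms, completeness, finite axiomatizability

## 1. Introduction

A *conditional independence (CI) statement* $I(A,B|C)$ says that, once the variables in $C$ are known, those in $A$ carry no information on those in $B$. In probability theory, it expresses a factorization of a marginal distribution [1]. In database theory, it is an *embedded multivalued dependency*, and expresses a lossless decomposition of a projection [2].

The *semigraphoid axioms*, or System $\mathcal G$, are sound under both readings. Under neither is there a finite complete system of the same kind [3–5], and both implication problems are undecidable [6–8]. One therefore looks for classes of premises on which System $\mathcal G$ suffices.

The classical example is the class of *saturated* statements, which mention every variable. Completeness was first shown for saturated conclusions [9, 10]. Gyssens, Niepert, and Van Gucht [11] extended it to arbitrary conclusions, by proving that System $\mathcal G$ and the stronger System $\mathcal A$ of [12] derive the same statements from saturated premises. Kenig and Suciu [13] and Kenig [14] added functional dependencies and gave quantitative versions. Hannula [15] treated saturated statements and functional dependencies over semirings. In all these completeness results, the CI premises are saturated.

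System $\mathcal G$ is also complete, in the probabilistic case, for marginal premises [16, 17], for the recursive basis of a Bayesian network [18], and for any two premises [19]. Restricted implication problems for embedded multivalued dependencies were studied in [4, 20].

In this paper, we keep the saturated premises arbitrary and add a set $\mathcal D$ of further nontrivial premises. Our results hold for both semantics.

1. System $\mathcal G$ remains complete if $\mathcal D$ is *coherent* (Definition 3) and no saturated premise separates two variables from one side of a member of $\mathcal D$ (Theorem 1). The second condition is void if the members of $\mathcal D$ are *elementary*, i.e., of the form $I(a,b|C)$. The case $\mathcal D=\emptyset$ gives the main theorem of [11].
2. If at least nine variables do not occur in $\mathcal D$, then completeness holds for every choice of the saturated premises *if and only if* $\mathcal D$ is elementary and coherent (Theorem 2).
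3. If premises may be chosen freely from a fixed finite $\mathcal D$, then either System $\mathcal G$ is complete in all universes, or no sound system of bounded arity without auxiliary variables is (Theorem 3).

For example, any one elementary premise preserves completeness, whereas the one premise $I(a,bc|\emptyset)$ already excludes a finite system of the usual kind.

Several of our tools have precedents. Theorem 1 builds on the refinement procedure for dependency bases [21] and on two-tuple counterexamples [22, 13]. Its new ingredient is a four-tuple counterexample obtained from a derived statement whose set of variables cannot be enlarged further. The reduction to elementary statements and the duality used in Section 4 are due to Matúš [23]. Refuting axiomatizability through a set closed under all short rules is the method of [4, 5]. The set function in Proposition 3 generalizes the Vámos-type function that violates Ingleton's inequality; see [24].

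## 2. Preliminaries

The universe $S$ is a finite set of variables. We write $AB$ for $A\cup B$, $a$ for $\{a\}$, and $\overline A$ for $S-A$.

**Definition 1.** A *CI statement* is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. Its *sides* are $A$ and $B$, and its *conditioning set* is $C$. It is *saturated* if $ABC=S$, *elementary* if $|A|=|B|=1$, and *trivial* if a side is empty. It *cuts* a set $U\subseteq S$ if $U$ meets both $A$ and $B$ but not $C$.

A set of statements is elementary if all its members are. We abbreviate the saturated statement $I(X,\overline{KX}|K)$ to $K\twoheadrightarrow X$.

| Rule | |
|---|---|
| Triviality | $I(A,\emptyset\mid C)$ |
| Symmetry | $I(A,B\mid C)\to I(B,A\mid C)$ |
| Decomposition | $I(A,BD\mid C)\to I(A,B\mid C)$ |
| Weak union | $I(A,BD\mid C)\to I(A,B\mid CD)$ |
| Contraction | $I(A,B\mid CD)\ \&\ I(A,D\mid C)\to I(A,BD\mid C)$ |

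*Figure 1: System $\mathcal G$.*

Derivability under the rules of Figure 1 is denoted by $\vdash_{\mathcal G}$. We identify $I(A,B|C)$ with $I(B,A|C)$, so that symmetry is used tacitly. An inference system is *$k$-ary* if each instance of a rule has at most $k$ antecedents. All statements in a derivation are over $S$; no auxiliary variables are allowed. System $\mathcal G$ is $2$-ary, and each finite list of rules of this form is $k$-ary for some $k$.

In the *relational* semantics, a model is a finite nonempty relation over $S$. It satisfies $I(A,B|C)$ if, for any tuples $t,t'$ that agree on $C$, some tuple agrees with $t$ on $AC$ and with $t'$ on $BC$. In the *probabilistic* semantics, a model is a distribution of finite-valued variables, and $I(A,B|C)$ is stochastic conditional independence. The *tuples* of a distribution are those of positive probability. They form a relation that satisfies every statement true in the distribution.

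Implication under the semantics at hand is denoted by $\models$. A system is *sound* if the antecedents of each rule instance imply its consequent. It is *complete for* a set of premises if it derives every CI statement implied by that set.

Most of our counterexamples serve both semantics at once.

**Definition 2.** A *linear model* $M$ assigns to each $v\in S$ a subspace $M(v)$ of a finite-dimensional vector space over $\mathrm{GF}(2)$. Put $M(X)=\sum_{v\in X}M(v)$. The model *satisfies* $I(A,B|C)$ if $M(AC)\cap M(BC)=M(C)$. Its *supports* are the sets $\{v:\varphi\text{ does not vanish on }M(v)\}$, where $\varphi$ is a linear functional.

The tuples $(\varphi|_{M(v)})_{v\in S}$ form a relation with $2^{\dim M(S)}$ elements. Two functionals on $M(AC)$ and $M(BC)$ have a common extension precisely when they agree on the intersection of these spaces. Hence this relation satisfies the same statements as $M$. So does the uniform distribution on it, in which $X$ has entropy $\dim M(X)$.

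**Example 1.** For $U\subseteq S$, let $M_U$ assign one and the same line to all variables in $U$, and $0$ to the others. Then $M_U$ satisfies exactly the statements that do not cut $U$.

**Lemma 1.**

1. *If a saturated statement $I(A,B|C)$ cuts $U$, then $I(A\cap U,B\cap U|\overline U)$ is derivable from it.*
2. *A linear model satisfies each statement that cuts none of its supports.*
3. *Let $M(v)\subseteq N(v)$ for all $v$, and let $M(C)=N(C)$. If $M$ violates $I(A,B|C)$, then so does $N$.*

PROOF. The first claim follows by weak union. For the other two, let $\xi\in M(AC)\cap M(BC)$ with $\xi\notin M(C)$. Some functional vanishes on $M(C)$ but not at $\xi$, and $I(A,B|C)$ cuts its support. The same vector $\xi$ witnesses the violation in $N$. ∎

## 3. Main results

We first prove completeness under a condition on the additional premises, and then turn to its necessity.

**Definition 3.** Statements $I(A,B|C)$ and $I(A',B'|C')$ are *apart* if

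- $AB\subseteq C'$ or $A'B'\subseteq C$; or
- $C$ contains one of the sets $A',B'$, and $C'$ contains one of the sets $A,B$.

A set $\mathcal D$ of nontrivial statements is *coherent* if any two members that are not apart have the form $I(A,B|C)$ and $I(A,B|C')$, with $I(A,B|CC')\in\mathcal D$.

A set $\mathcal C$ *respects* $\mathcal D$ if two variables from one side of a member of $\mathcal D$ never lie on opposite sides of a member of $\mathcal C$.

An elementary set is respected by every set.

**Example 2.** The following sets are coherent:

- any set consisting of one nontrivial statement;
- the set $\{I(a,b|c),\,I(c,d|a)\}$;
- any set of statements $I(u,v|T-uv)$, with $T\subseteq S$ fixed and $u,v\in T$;
- the set $\{I(a,b|C):C\in\mathcal K\}$, for any family $\mathcal K$ of subsets of $\overline{ab}$ that is closed under union.

The last set may have exponentially many members.

Let $U\subseteq S$. A nontrivial statement $\tau=I(A,B|K)$ *fits* $U$ if $AB\subseteq U$ and $K\cap U=\emptyset$. For such a statement, put $P=\overline{ABK}$ and define a linear model $M_{U,\tau}$ in the plane with basis $\alpha,\beta$:

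| $v\in$ | $A$ | $B$ | $K$ | $P\cap U$ | $P-U$ |
|---|---|---|---|---|---|
| $M_{U,\tau}(v)$ | $\langle\alpha\rangle$ | $\langle\beta\rangle$ | $0$ | $\langle\alpha,\beta\rangle$ | $\langle\alpha+\beta\rangle$ |

The three nonzero functionals have the supports $AP$, $BP$, and $U$.

**Proposition 1.** *Let $\mathcal D$ be coherent, let $\mathcal C$ be a set of saturated statements that respects $\mathcal D$, and let $U\subseteq S$. In polynomial time, one can obtain one of the following outcomes:*

1. *a derivation under System $\mathcal G$, from $\mathcal C\cup\mathcal D$, of a saturated statement that cuts $U$;*
2. *the fact that $M_U$ satisfies $\mathcal C\cup\mathcal D$;*
3. *such a derivation of an unsaturated statement $\tau$ that fits $U$ and for which $M_{U,\tau}$ satisfies $\mathcal C\cup\mathcal D$.*

PROOF. If a member of $\mathcal C$ cuts $U$, we have outcome 1. If no member of $\mathcal C\cup\mathcal D$ cuts $U$, we have outcome 2. Otherwise, among the members of $\mathcal D$ that cut $U$, choose $\tau_0=I(A_0,B_0|C_0)$ with $|C_0|$ maximal.

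We maintain a derived statement $\tau=I(A,B|K)$ that fits $U$ and satisfies
$$A_0\cap U\subseteq A,\qquad B_0\cap U\subseteq B,\qquad A_0B_0C_0-U\subseteq K. \tag{1}$$
Initially, $\tau$ is obtained from $\tau_0$ by weak union, with equality throughout (1). Put $P=\overline{ABK}$. Whenever $P=\emptyset$, we stop with outcome 1.

Suppose that a member of $\mathcal C$ cuts $AP$. Lemma 1(1) gives $I(N_1,N_2|KB)$, where the nonempty sets $N_1,N_2$ partition $AP$. As $\mathcal C$ respects $\mathcal D$, we may assume that $A_0\cap U\subseteq N_1$. There are two cases.

- *$N_2\subseteq A$.* Decomposition of $\tau$ gives $I(N_2,B|K)$, and contraction gives $I(N_2,N_1B|K)$. This statement is saturated and cuts $U$, so we have outcome 1.
- *$N_2$ meets $P$.* Put $A_1=A\cap N_1$. Decomposition gives $I(A_1,N_2|KB)$ and $I(A_1,B|K)$. Contraction and weak union give
$$I\big(A_1,\ B\cup(N_2\cap U)\ \big|\ K\cup(N_2-U)\big).$$
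This statement fits $U$ and satisfies (1). We take it as the new $\tau$, and $P$ becomes strictly smaller.

If a member of $\mathcal C$ cuts $BP$, we proceed symmetrically. After at most $|S|$ rounds, either we have outcome 1, or $P\neq\emptyset$ and no member of $\mathcal C$ cuts $AP$, $BP$, or $U$. In the latter case, $M=M_{U,\tau}$ satisfies $\mathcal C$ by Lemma 1(2).

It remains to check each $\rho\in\mathcal D$. Let $C'$ be its conditioning set. By (1), we have $M(A_0)=\langle\alpha\rangle$, $M(B_0)=\langle\beta\rangle$, and $M(C_0)=0$.

Suppose that $\rho$ and $\tau_0$ are apart. Then either $A_0B_0\subseteq C'$, so that $M(C')$ is the whole plane, or $C_0$ contains a side of $\rho$, to which $M$ therefore assigns $0$. In both cases, $M$ satisfies $\rho$.

Otherwise, $\rho=I(A_0,B_0|C')$ and $I(A_0,B_0|C_0C')\in\mathcal D$. If $C'$ meets $U$, then $M(C')$ contains $M(A_0)$ or $M(B_0)$, and $\rho$ holds. If not, then $I(A_0,B_0|C_0C')$ cuts $U$, so $C'\subseteq C_0$ by maximality. Hence $M(C')=0$, and $\rho$ holds again. We have outcome 3. ∎

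Iterating Proposition 1 yields the completeness theorem.

**Theorem 1.** *Let $\mathcal D$ be coherent, let $\mathcal C$ be a set of saturated statements that respects $\mathcal D$, and let $\sigma$ be an arbitrary CI statement. Then either $\mathcal C\cup\mathcal D\vdash_{\mathcal G}\sigma$, or a linear model of dimension at most two satisfies $\mathcal C\cup\mathcal D$ and violates $\sigma$. The derivation or the model can be found in time polynomial in $|S|+|\mathcal C|+|\mathcal D|$. In particular, System $\mathcal G$ is complete for $\mathcal C\cup\mathcal D$ under both semantics.*

PROOF. A nontrivial statement $I(a_1\cdots a_p,\,b_1\cdots b_q|C)$ yields the $pq$ statements
$$I(a_s,b_t|Ca_1\cdots a_{s-1}b_1\cdots b_{t-1})$$
by decomposition and weak union, and is recovered from them by contraction. We may therefore assume that $\sigma=I(i,j|L)$ is elementary.

We maintain a partition of $\overline L$ into sets $U$ and $V$, with $i\in U$, and a derivation of $I(U,V|L)$. Initially, $V=\emptyset$. If $j\in V$, decomposition gives $\sigma$. Otherwise, we apply Proposition 1 to $U$.

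*Outcome 1.* By Lemma 1(1), we derive $I(U_1,U_2|LV)$ for a partition of $U$ into nonempty sets with $i\in U_1$. Contraction with $I(U_1,V|L)$ gives $I(U_1,U_2V|L)$. We continue with $U_1$ in place of $U$. This happens fewer than $|S|$ times.

*Outcome 2.* As $\sigma$ cuts $U$, the model $M_U$ is a counterexample.

*Outcome 3.* Let $\tau=I(A,B|K)$ and $M=M_{U,\tau}$. Each of $M(i)$ and $M(j)$ contains $\alpha$ or $\beta$. If $L\not\subseteq K$, then $M(L)=\langle\alpha+\beta\rangle$, because $L\cap U=\emptyset$. Both $M(iL)$ and $M(jL)$ are then the whole plane, so $M$ violates $\sigma$.

If $L\subseteq K$, then $M(L)=0$, and $M$ violates $\sigma$ unless $i$ and $j$ lie on opposite sides of $\tau$. In that case, decomposition gives $I(i,j|K)$. Since $K-L\subseteq V$, it also gives $I(i,K-L|L)$. Contraction and decomposition now yield $\sigma$. ∎

**Example 3.** Let $S=abcd$, $\mathcal D=\{I(a,b|\emptyset)\}$, and $\sigma=I(a,b|d)$. The procedure starts with $U=abc$, $\tau=I(a,b|\emptyset)$, and $P=cd$.

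If $\mathcal C=\{I(ac,d|b)\}$, then $AP=acd$ is cut, and one round of Proposition 1 derives $\sigma$.

If $\mathcal C=\{I(ab,d|c)\}$, then $\mathcal C$ cuts none of the three supports. In the resulting counterexample, $a$ and $b$ are independent bits, $c$ is their pair, and $d$ is their sum. No model $M_U$ is a counterexample here, since every set cut by $\sigma$ is also cut by $I(a,b|\emptyset)$.

For the converse, we need implications that cannot be broken into short steps. Fix distinct variables $a,b,f,x_1,\dots,x_m$, and sets $K,H_1,H_2$ containing none of them. For $j>2$, put $H_j=H_{j-2}$. The *chain* consists of the saturated statements
$$ab\twoheadrightarrow x_j,\qquad bH_jx_{j-1}\twoheadrightarrow x_j\qquad(1\le j\le m),$$
$$bx_m\twoheadrightarrow f,\qquad a\twoheadrightarrow f,$$
where $x_0$ is omitted. We call $bH_jx_{j-1}\twoheadrightarrow x_j$ the *$j$th link*.

For a tuple $t$ of a model and a variable $x$, let $\kappa_x(t)$ be the conditional distribution of $x$ given the values of $t$ on $\overline x$. In a relation, let it be the set of values of $x$ that occur with these values. In both semantics, $X\twoheadrightarrow x$ holds if and only if $\kappa_x(t)$ depends only on the values of $t$ on $X$. Moreover, if $\kappa_x(u)=\kappa_x(t)$, then changing $u(x)$ to $t(x)$ produces a tuple of the model.

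**Lemma 2.** *Suppose that a relation or distribution satisfies the chain and has the following property:*

$(*)$ *for all tuples $t,t'$ that agree on $K$, and for $h=1,2$, some tuple agrees with $t'$ on $a$ and with $t$ on $bH_h$.*

*Then it satisfies $K\twoheadrightarrow f$.*

PROOF. Let $t,t'$ agree on $K$. Call a tuple *mixed* if it agrees with $t'$ on $a$ and with $t$ on $b$. We show by induction on $j$ that $\kappa_{x_j}(u)=\kappa_{x_j}(t)$ for every mixed $u$. By $ab\twoheadrightarrow x_j$, it suffices to do so for one mixed $u$.

By $(*)$, some mixed $u$ agrees with $t$ on $H_j$. If $j>1$, the inductive hypothesis allows us to change $u(x_{j-1})$ to $t(x_{j-1})$. The $j$th link then gives the claim.

Consequently, some mixed $u$ agrees with $t$ on $x_m$. The last two statements of the chain give $\kappa_f(t)=\kappa_f(u)=\kappa_f(t')$. ∎

**Proposition 2.** *Let $k\ge1$, and let $\mathcal D$ be a set of nontrivial statements such that at least $2k+5$ variables of $S$ do not occur in $\mathcal D$. Suppose that*

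*(a) $\mathcal D$ contains a nonelementary statement, or two statements that neither are apart nor have the same sides; or*

*(b) $\mathcal D=\{I(a,b|C),I(a,b|C')\}$, where neither of $C,C'$ contains the other.*

*Then there are a set $\mathcal C$ of saturated statements and a saturated statement $\sigma$ such that, under both semantics, $\mathcal C\cup\mathcal D\models\sigma$, but no sound $k$-ary system derives $\sigma$ from $\mathcal C\cup\mathcal D$.*

PROOF. Put $m=2k+1$, and take distinct variables $q,r,z,f,x_1,\dots,x_m$ that do not occur in $\mathcal D$. In both cases, $\sigma$ is $K\twoheadrightarrow f$ and $\mathcal C$ contains the chain. The set $\mathcal C$ also contains $\emptyset\twoheadrightarrow v$ for each variable $v$ declared *idle* below.

Idle variables can be deleted from any statement. For a side, use decomposition. For the conditioning set, contract $I(A,B|Xv)$ with the consequence $I(A,v|X)$ of $\emptyset\twoheadrightarrow v$, and then use decomposition.

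*The implication in case (a).* We choose distinct variables $a,b,c$ and a variable $d$ by the first of the following rules that applies.

- If $\mathcal D$ has a nonelementary member, take $a$ from one of its sides and $b,c$ from the other. Put $d=a$.
- If $\mathcal D$ has members $I(a,b|C)$ and $I(a,c|C')$, with $b\ne c$, that are not apart, name them so that $b\notin C'$. Put $d=a$.
- Otherwise, $\mathcal D$ has members $I(a,b|C)$ and $I(d,c|C')$, with $a,b,c,d$ distinct, that are not apart. Name them so that $C'\cap ab=\emptyset$. As $cd\not\subseteq C$, we may also assume that $d\notin C$.

Under the third rule, no member of $\mathcal D$ has the sides $a$ and $d$. Indeed, such a member would be apart from $I(a,b|C)$, as the second rule does not apply, and this would force $d\in C$.

Put $K=qr$, $H_1=r$, $H_2=cz$, and $Y=crz$. All variables other than $a,b,c,d,q,r,z,f,x_1,\dots,x_m$ are idle. We add to $\mathcal C$ the statements
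$$a\twoheadrightarrow Y,\qquad d\twoheadrightarrow Y,\qquad cq\twoheadrightarrow z. \tag{2}$$

After deleting idle variables, we obtain $I(d,c|\emptyset)$, and also $I(a,b|\emptyset)$ or $I(a,b|c)$. If $d\ne a$, then (2) gives $I(c,a|d)$. By contraction and decomposition, we obtain in every case first $I(a,c|\emptyset)$ and then $I(a,b|\emptyset)$.

To verify $(*)$, let $t,t'$ agree on $qr$. There are tuples $p$ and $p'$ that agree with $t'$ on $a$ and have $p(b)=t(b)$ and $p'(c)=t(c)$. For tuples $u,v$ that agree on $a$, let $u[v]$ be $u$ with its values on $Y$ replaced by those of $v$. This is a tuple, by $a\twoheadrightarrow Y$.

For $h=1$, the tuple $p[t']$ is as required. For $h=2$, observe that $t'[p']$ agrees with $t$ on $cq$. By $cq\twoheadrightarrow z$, we may change its value at $z$ to $t(z)$, obtaining a tuple $p''$. Then $p[p'']$ is as required. By Lemma 2, $\mathcal C\cup\mathcal D\models\sigma$.

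*The implication in case (b).* Take $c\in C-C'$ and $e\in C'-C$. Put $K=ce$, $H_1=c$, and $H_2=e$. All variables other than $a,b,c,e,f,x_1,\dots,x_m$ are idle. Deleting them gives $I(a,b|c)$ and $I(a,b|e)$, which yield $(*)$. Again, $\mathcal C\cup\mathcal D\models\sigma$.

*Two families of models.* For $1\le i\le m$, we define a linear model $M_i$ in the space with basis $\alpha,\beta,\gamma$. Idle variables receive $0$. The variable $x_j$ receives $0$ if $j<i$, and $\langle\alpha+\beta\rangle$ if $j\ge i$. The remaining spaces are spanned by the following vectors:
$$\begin{aligned}
\text{(a)}\quad&a,d,f\mapsto\alpha,\quad b\mapsto\beta,\quad c\mapsto\gamma,\quad q\mapsto\alpha+\beta,\quad r\mapsto\alpha+\gamma,\quad z\mapsto0;\\
\text{(b)}\quad&a,f\mapsto\alpha,\quad b\mapsto\beta,\quad c\mapsto\gamma,\quad e\mapsto\alpha+\beta+\gamma.
\end{aligned}$$
The model $N_i$ arises from $M_i$ by adjoining generators:

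| | $i$ odd | $i$ even |
|---|---|---|
| (a) | $\alpha$ to $r$ | $\alpha$ to $q$, and $\alpha+\gamma$ to $z$ |
| (b) | $\alpha$ to $c$ | $\alpha$ to $e$ |

All these models satisfy $\mathcal D$. In case (a), the variables occurring in $\mathcal D$ receive $0$ or independent lines, except that $a$ and $d$ share a line, and no member of $\mathcal D$ has $a$ and $d$ on opposite sides. In case (b), the space of each conditioning set either contains $\alpha$ or is a line outside $\langle\alpha,\beta\rangle$.

In case (a), all the models also satisfy (2). Indeed, $aY$ spans $\langle\alpha,\gamma\rangle$, the set $\overline Y$ spans $\langle\alpha,\beta\rangle$, and the space of $z$ lies in that of $cq$.

For each statement $X\twoheadrightarrow v$ of the chain other than the $i$th link, we have $M_i(v)\subseteq M_i(X)$. In $N_i$, the corresponding inclusion holds for the entire chain, since $N_i(bH_i)$ contains $\alpha$ and $\beta$. Finally, $\alpha$ lies in $M_i(a)$ and $M_i(f)$ but not in $M_i(K)$. Hence:

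(i) Each $N_i$ satisfies $\mathcal C\cup\mathcal D$. Each $M_i$ satisfies all of $\mathcal C\cup\mathcal D$ except possibly the $i$th link, and violates $\sigma$.

We next prove the following gap.

(ii) If $\rho=I(A,B|L)$ holds in every $N_i$ and fails in at least three of the $M_i$, then it fails in every $M_i$.

The truth of $\rho$ in $M_i$ depends only on which of $A$, $B$, and $L$ meet $\{x_i,\dots,x_m\}$. So $\{1,\dots,m\}$ splits into at most four intervals on which this truth value is constant. Three failures therefore force failures at two consecutive indices, an odd one $i$ and an even one $i'$. By Lemma 1(3),
$$N_i(L)\ne M_i(L)\qquad\text{and}\qquad N_{i'}(L)\ne M_{i'}(L).$$

In case (b), this gives $c,e\in L$. In case (a), the first inequality gives $r\in L$. As $N_{i'}(z)=M_{i'}(r)$, the second then gives $q\in L$. In both cases, $K\subseteq L$, so $\alpha+\beta\in M_l(L)$ for every $l$. The spaces $M_l(L)$, $M_l(AL)$, and $M_l(BL)$ thus do not depend on $l$, which proves (ii).

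*Nonderivability.* Let $\Gamma$ be the set of statements that hold in every $N_i$ and fail in at most two of the $M_i$. By (i), $\Gamma$ contains $\mathcal C\cup\mathcal D$ but not $\sigma$. A statement implied by at most $k$ members of $\Gamma$ holds in every $N_i$, and fails in at most $2k<m$ of the $M_i$. By (ii), it belongs to $\Gamma$. So no derivation from $\mathcal C\cup\mathcal D$ in a sound $k$-ary system leaves $\Gamma$. ∎

It remains to show that closure under unions of conditioning sets is necessary too.

**Proposition 3.** *Let $\mathcal D$ be an elementary set, any two members of which are apart or have the same sides. Suppose that $\mathcal D$ is not coherent, and that some $f\in S$ does not occur in $\mathcal D$. Then there is a set $\mathcal C$ of saturated statements such that System $\mathcal G$ is incomplete for $\mathcal C\cup\mathcal D$ under both semantics.*

PROOF. There are $I(a,b|C),I(a,b|C')\in\mathcal D$ such that $I(a,b|W)\notin\mathcal D$, where $W=CC'$. Let
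$$\mathcal C=\{ab\twoheadrightarrow C,\ \ aW\twoheadrightarrow f,\ \ bW\twoheadrightarrow f\},\qquad \sigma=(W\twoheadrightarrow f).$$

Let $t,t'$ be tuples of a model of $\mathcal C\cup\mathcal D$ that agree on $W$. There are two tuples that agree with $t'$ on $a$, and with $t$ on $bC$ and on $bC'$, respectively. By $ab\twoheadrightarrow C$, they combine into a tuple $u$ that agrees with $t'$ on $aW$ and with $t$ on $bW$. Hence $\kappa_f(t')=\kappa_f(u)=\kappa_f(t)$. This shows that $\mathcal C\cup\mathcal D\models\sigma$.

To show that $\sigma$ is not derivable, let $\mathcal K=\{L\subseteq W: I(a,b|L)\in\mathcal D\}$. Put
$$W_0=\textstyle\bigcap\mathcal K,\qquad Z=W-W_0,\qquad V=\overline{abW},\qquad p=|Z|.$$
As $C$ and $C'$ are incomparable, $p\ge2$. For $X\subseteq S$ and $s=|X\cap Z|$, define $h(X)$ by the first line that applies:
$$h(X)=\begin{cases}2p&\text{if }ab\subseteq X\text{ or }X\cap V\ne\emptyset,\\ p+s&\text{if }X\text{ meets }ab,\\ \min(2s,\,2p-1)&\text{otherwise.}\end{cases}$$
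This function is nondecreasing. Put $\Delta(A,B|X)=h(AX)+h(BX)-h(ABX)-h(X)$.

We claim that $\Delta(u,v|X)\ge0$ for all distinct $u,v\notin X$. The value is $0$ if $h(X)=2p$ or if $uv$ meets $W_0$. If $u\in V$, it is $h(vX)-h(X)\ge0$, and likewise if $v\in V$. In the remaining cases, $X\cap V=\emptyset$, $ab\not\subseteq X$, and $u,v\in abZ$. For $w,w'\in Z$, we then have the following.

- $\Delta(a,b|X)$ is $1$ if $s=p$, and $0$ otherwise.
- $\Delta(a,w|X)\ge0$, since $h(wX)-h(X)\ge1\ge h(awX)-h(aX)$. The same holds with $b$ in place of $a$.
- $\Delta(w,w'|X)\ge0$ by concavity in $s$, with equality if $X$ meets $ab$.

This proves the claim. By the identity $\Delta(A,BD|X)=\Delta(A,B|XD)+\Delta(A,D|X)$, all values of $\Delta$ are nonnegative, and the set $\Gamma$ of statements with $\Delta=0$ is closed under System $\mathcal G$.

We have $\mathcal C\subseteq\Gamma$, since $h(ab)=h(aW)=h(bW)=2p$. We have $\sigma\notin\Gamma$, since its value is $2p-h(W)=1$. It now suffices to show that each $\rho=I(u,v|L)\in\mathcal D$ lies in $\Gamma$. By the above, we may assume that $L\cap V=\emptyset$, $ab\not\subseteq L$, and $uv\cap W_0=\emptyset$.

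If $uv=ab$, then $L\in\mathcal K$, so $W_0\subseteq L\subsetneq W$. Hence $|L\cap Z|<p$, and $\rho\in\Gamma$.

Otherwise, $\rho$ is apart from $I(a,b|L')$ for each $L'\in\mathcal K$. As $ab\not\subseteq L$, the set $uv$ meets each such $L'$. If one of $u,v$ were outside $W$, the other would thus lie in $W_0$. Therefore $u,v\in Z$. Some $L'\in\mathcal K$ omits $u$, and being apart from $I(a,b|L')$ then requires that $L$ meet $ab$. By the last item above, $\rho\in\Gamma$. ∎

We can now state the exact extent of completeness.

**Theorem 2.** *Let $\mathcal D$ be a set of nontrivial CI statements, and suppose that at least nine variables of $S$ do not occur in $\mathcal D$. Under either semantics, the following are equivalent:*

1. *System $\mathcal G$ is complete for $\mathcal C\cup\mathcal D$, for every set $\mathcal C$ of saturated statements;*
2. *$\mathcal D$ is elementary and coherent.*

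*The second condition implies the first in every finite universe.*

PROOF. Sufficiency follows from Theorem 1. If the second condition fails, then either Proposition 2(a) applies with $k=2$, or Proposition 3 applies. ∎

If the members of $\mathcal D$ are optional premises, adding rules does not enlarge the range of completeness.

**Theorem 3.** *Fix a finite set $\mathcal D$ of nontrivial CI statements and one of the two semantics. Consider the finite universes containing the variables of $\mathcal D$, and the sets of premises that consist of saturated statements and members of $\mathcal D$.*

1. *Suppose that $\mathcal D$ is elementary, and that any two members are apart, or have the same sides and conditioning sets comparable under inclusion. Then System $\mathcal G$ is complete for all these sets of premises, in every universe.*
2. *Otherwise, for every $k\ge1$ and every universe with at least $2k+5$ variables not occurring in $\mathcal D$, no sound $k$-ary system is complete for all these sets of premises. This holds even if at most two premises are taken from $\mathcal D$.*

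PROOF. In the first case, every subset of $\mathcal D$ is elementary and coherent, and Theorem 1 applies. In the second case, some subset with at most two members satisfies (a) or (b) of Proposition 2. ∎

**Corollary 1.** *Let $\tau$ be a nontrivial CI statement, and consider premises consisting of $\tau$ and saturated statements, under either semantics. If $\tau$ is elementary, System $\mathcal G$ is complete in every finite universe. If not, there is no $k$ for which a sound $k$-ary system is complete in every finite universe.*

## 4. Applications

We first recover the main theorem of [11]. System $\mathcal A$ arises from System $\mathcal G$ by replacing weak union with two rules:

- *strong union*, $I(A,B|C)\to I(A,B|CD)$;
- *strong contraction*, $I(A,B|C)\ \&\ I(D,E|AC)\ \&\ I(D,E|BC)\to I(D,E|C)$.

Weak union follows from decomposition and strong union, so System $\mathcal A$ derives all that System $\mathcal G$ does. If the consequent of either new rule cuts a set $U$, then so does one of its antecedents. Hence System $\mathcal A$ is sound for the models $M_U$. For $\mathcal D=\emptyset$, these are the only counterexamples produced in the proof of Theorem 1. So the two systems derive the same statements from saturated premises. Example 3 shows that strong union is no longer sound when one elementary premise is added.

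Theorem 1 applies to every semantics for which System $\mathcal G$ is sound and in which linear models can be realized. Consider, for instance, relations whose tuples are annotated in a commutative semiring. Here $I(A,B|C)$ means that
$$R(t[AC])\,R(t[BC])=R(t[ABC])\,R(t[C])$$
for all assignments $t$, where $R(t[X])$ is the sum of the annotations of the tuples that agree with $t$ on $X$. A semiring is *positive* if sums and products of nonzero elements are nonzero. Hannula [15] proved that System $\mathcal G$ is sound over each nontrivial, positive, multiplicatively cancellative commutative semiring.

**Corollary 2.** *Over each such semiring, System $\mathcal G$ is complete for every set $\mathcal C\cup\mathcal D$ as in Theorem 1.*

PROOF. Annotate the tuples of a linear model with $1$. If the model satisfies a statement, the displayed identity holds in $\mathbb N$, and hence in the semiring. If it violates the statement, then for some $t$ the right-hand side is zero, while the left-hand side is nonzero by positivity. So the counterexamples of Theorem 1 carry over. ∎

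Functional dependencies, which are admitted in [13–15], can be admitted here as well.

**Corollary 3.** *Let $\mathcal D$ be elementary and coherent, let $\mathcal C$ be a set of saturated statements, and let $\mathcal F$ be a set of functional dependencies $X\to v$ with $v\notin X$. Let $\mathcal F'$ consist of the corresponding statements $X\twoheadrightarrow v$. Under the probabilistic and relational semantics, a CI statement is implied by $\mathcal C\cup\mathcal D\cup\mathcal F$ if and only if System $\mathcal G$ derives it from $\mathcal C\cup\mathcal D\cup\mathcal F'$.*

PROOF. The dependency $X\to v$ implies $X\twoheadrightarrow v$. Conversely, let $M$ be a counterexample for $\mathcal C\cup\mathcal F'\cup\mathcal D$ constructed in Theorem 1. No support of $M$ is a singleton, because $i,j\in U$ and, in outcome 3, $P\ne\emptyset$. Hence $M(v)\subseteq M(\overline v)$ for each $v$. From $X\twoheadrightarrow v$, we obtain $M(v)\subseteq M(vX)\cap M(\overline v)=M(X)$. So $M$ satisfies $\mathcal F$. ∎

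Finally, we extend the completeness results of [16, 17] for *marginal* statements, those with an empty conditioning set. The *dual* of $I(A,B|C)$ is $I(A,B|\overline{ABC})$ [23].

**Corollary 4.** *Let $\mathcal C$ be a set of marginal statements, and let $\mathcal D$ be an elementary set whose dual is coherent, e.g., a single elementary statement. Then System $\mathcal G$ is complete for $\mathcal C\cup\mathcal D$ under the probabilistic and relational semantics.*

PROOF. Duality exchanges marginal and saturated statements. It preserves derivability, since it exchanges decomposition with weak union and maps each other rule to itself. If $\sigma$ is not derivable, Theorem 1 thus provides a linear counterexample $M$ to the dual implication.

View the relation of $M$ as a binary linear code, with $\dim M(v)$ coordinates for each $v$. The dual code is the relation of a linear model $M^*$ with
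$$\dim M^*(X)=\sum_{v\in X}\dim M(v)+\dim M(\overline X)-\dim M(S).$$
A linear model $N$ satisfies $I(A,B|C)$ precisely when $\dim N(AC)+\dim N(BC)=\dim N(ABC)+\dim N(C)$. So $M^*$ satisfies a statement if and only if $M$ satisfies its dual. Hence $M^*$ satisfies $\mathcal C\cup\mathcal D$ and violates $\sigma$. ∎

## 5. Conclusions and future work

For distributions and for relations, every elementary coherent set can be added to arbitrary saturated premises without losing completeness of the semigraphoid axioms. Implication stays decidable in polynomial time, and counterexamples need at most four tuples. When nine variables do not occur in the added set, no other set of nontrivial statements preserves completeness in this way.

Our necessity proofs use variables outside $\mathcal D$, so they do not classify the sets $\mathcal D$ that involve almost the whole universe. It would also be of interest to find an exact counterpart of Theorem 2 for marginal premises. Corollary 4 gives a sufficient condition, but the implications in Propositions 2 and 3 need not remain valid under duality.
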